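# Generalized Linear Complementarity Problems as Linear Programs with Objectives Chosen in Advance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mangasarian showed that a solvable generalized linear complementarity problem can be solved by a linear program, whose objective is in general built from a solution. We show that the objective can be drawn from a list that depends on the matrices alone. For $n$ equations in $n$ unknowns with $k$ affine pieces each, about $(2\sqrt{k-1})^n$ objectives suffice in place of $k^n$. This holds for almost all constant vectors, and for all of them if the matrices are nondegenerate. The base $2\sqrt{k-1}$ is asymptotically best possible as $k\to\infty$.

---

We consider the generalized linear complementarity problem of finding $x\in R^n$ such that

$$M^ix+q^i\ge 0\quad(i=1,\dots,k),\qquad \prod_{i=1}^k(M^ix+q^i)_j=0\quad(j=1,\dots,m), \tag{1}$$

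where $k\ge2$, the $M^i$ are real $m\times n$ matrices, not all zero, and $q=(q^1,\dots,q^k)\in R^{km}$. The ordinary linear complementarity problem and the problem of Cottle and Dantzig [3] are special cases. The solutions of (1) are the roots of the piecewise-linear system

$$\min_{1\le i\le k}(M^ix+q^i)_j=0,\qquad j=1,\dots,m. \tag{2}$$

Mangasarian [10, Theorem 1] proved that (1) is solvable if and only if the linear program

$$\text{minimize } p^Tx\quad\text{subject to } M^ix+q^i\ge0,\quad i=1,\dots,k, \tag{3}$$

is solvable for some

$$p=\sum_i(M^i)^Ts^i,\qquad s^i\ge0, \tag{4}$$

such that

$$M^iQ=Z^i+q^ic^T\ \ (i=1,\dots,k),\quad \sum_i(s^i)^TZ^i\ge0,\quad \sum_i(s^i)^TZ^i+c^T>0,\quad \sum_is^i>0. \tag{5}$$

Here $c\ge 0$ is a vector in $R^m$, $Q$ is an $n\times m$ matrix, and the $Z^i$ are $m\times m$ matrices with nonpositive off-diagonal entries. He also proved that for such a $p$ every solution of (3) solves (1).

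His proof of necessity forms $p$ from the constraints that are active at a root. Without a root in hand, one can try all $k^m$ ways of choosing an active piece in each equation. Our principal result, Theorem 1, replaces this search by a list of objectives fixed before $q$ is known. For $m=n$ the list has about $(2\sqrt{k-1})^n$ members. It serves almost every $q$, and it serves every $q$ when the matrices are nondegenerate. For each $k\ge3$ this is exponentially less than $k^n$. It is also exponentially less than McMullen's bound [11] on the number of vertices of the feasible region. The three rates of growth in $n$ are approximately as follows.

| | $k=3$ | $k=4$ | $k=5$ | $k\to\infty$ |
|---|---|---|---|---|
| Choices of pieces | 3 | 4 | 5 | $k$ |
| Vertex bound | 3.49 | 4.20 | 4.81 | $2.33\sqrt k$ |
| Theorem 1(c) | 2.83 | 3.46 | 4 | $2\sqrt k$ |

Theorem 2 shows that the constant $2$ in the last entry cannot be lowered by any choice of objectives independent of $q$.

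Earlier work on objectives independent of $q$ has centered on the case $c=0$ of (5), where one objective suffices. This leads to the hidden Z-matrices studied by Cottle and Pang [4], Mohan and Neogy [12] and Klaus [9]. Objectives that depend on the instance were recently revisited in [1]. We require no Z-structure. We do use the observation behind Seidel's proof [14] of the asymptotic upper bound theorem: at a simple vertex, either the ascending or the descending edges number at most half the dimension. Our objectives resemble the points with which Katchalski and Meir [8] pierce all triangles of a planar point set. Sampling part of a solution is a familiar device in exponential algorithms [7]. Points on moment curves have been used for related piercing bounds in [2,15]. Our contributions are the blockwise sampling that gives the base $2\sqrt{k-1}$ and the asymptotically matching lower bound.

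To state the result we need some terminology. A *row* is a label $a=(i,j)$, together with the function $w_a(x)=(M^ix+q^i)_j=v_a^Tx+q_a$. The $k$ rows with the same $j$ form a *block*. A *transversal* contains one row from each block. Spans and linear independence of rows refer to the vectors $v_a$. Let $r$ be the rank of the set of all rows, and call any $r$ independent rows a *basis*.

A row is *active* at $x$ if $w_a(x)=0$. A root is *basic* if its active rows contain a basis. If there is a root then there is a basic one: take a point of a minimal face contained in the face of the feasible region defined by the rows active at that root. When $m=n$, a root is *regular* if some transversal of active rows is independent. The matrices are *nondegenerate* if every transversal is independent.

Fix a vector $g$ in the span of the rows whose coordinates in every basis are nonzero and less than $1$ in absolute value. Any sufficiently small generic vector will do. If the matrices have integer entries bounded in absolute value by $U$, there is an explicit choice of polynomial size. Put $H=1+r!\,U^r$, select $r$ independent columns of the matrix of all rows, and let $g$ have the entries $H^{-r}(1,H,\dots,H^{r-1})$ in those columns. By Cramer's rule each coordinate is $H^{-r}P(H)/D$, where $D$ is a nonzero integer and $P$ is a nonzero integer polynomial of degree less than $r$ with coefficients bounded by $H-1$. Thus $0<|P(H)|<H^r$, as required.

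For a set $\tau$ of rows, define

$$p^\pm(\tau)=\pm g+\sum_{a\in\tau}v_a. \tag{6}$$

We say that $p$ *exposes* a root $x$ if $p$ satisfies (4) and (5), and the solutions of (3) are exactly the points $x'$ with $w_a(x')=w_a(x)$ for all $a$. If $r=n$, the latter condition says that $x$ is the unique solution of (3).

**Theorem 1.** *Let $d=\lfloor r/2\rfloor$. The following objectives depend only on $M^1,\dots,M^k$.*

*(a) For arbitrary $m$ and $n$, list the vectors $p^\pm(\tau)$ with $|\tau|=d$. There are at most $2\binom{km}{d}$ of them. For every $q$, each basic root is exposed by a member of this list.*

*(b) Let $m=n$. Form $\tau$ by choosing at most one row from each block, independently between blocks, each row having probability $1/(2k-2)$. Choose the sign in (6) by a fair coin. For every $q$, each regular root is exposed with probability at least $(2\sqrt{k-1})^{-n}$.*

*(c) Let $m=n$. There is a list of at most*

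$$\min\left\{2\binom nd k^d,\ \left\lceil(1+n\ln k)\,(2\sqrt{k-1})^n\right\rceil\right\} \tag{7}$$

*vectors (6) such that, for every $q$, each regular root is exposed by a member of the list.*

*Consequently, (1) is solvable if and only if (3) is solvable for some $p$ in the list that satisfies (4) and (5), and every solution of such a program solves (1). With the list in (a), this holds for all $q$. With the list in (c), it holds for all $q$ outside a finite union of hyperplanes, and for all $q$ if the matrices are nondegenerate.*

**Proof.** (Necessity) Let $x$ be a root with an active basis $B$. Let $N^\pm$ be the set of rows of $B$ at which $\pm g$ has a negative coordinate. The sets $N^+$ and $N^-$ partition $B$. We claim that, for either sign,

$$N^\pm\subseteq\tau\subseteq\{a:w_a(x)=0\}\quad\Longrightarrow\quad p^\pm(\tau)\text{ exposes }x. \tag{8}$$

By the choice of $g$, we have $p=p^\pm(\tau)=\sum_as_av_a$, where $s\ge0$ is positive on $B$ and vanishes on inactive rows. For feasible $x'$,

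$$p^T(x'-x)=\sum_as_aw_a(x')\ge0.$$

Since $B$ is a basis, equality holds exactly when $w_a(x')=w_a(x)$ for all $a$.

Next add a small positive amount to $s_a$ for each active $a\notin B$, and compensate on $B$ so that $p$ is unchanged. Then $s$ is positive exactly on the active rows, so (4) holds and $\sum_is^i>0$. As in [10], take $c=\mathbf 1$, $Q=-x\mathbf 1^T$ and $Z^i=-(M^ix+q^i)\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. Then $\sum_i(s^i)^TZ^i=0$, and (5) follows. This proves (8).

One of $N^+,N^-$ has at most $d$ elements. Enlarging it within $B$ to a set of size $d$ proves (a).

For (b), take $B$ to be a transversal. In each block, the row of $B$ is chosen with probability $1/(2k-2)$, and the other $k-1$ rows are avoided with probability $1/2$. Hence

$$\Pr(N^\pm\subseteq\tau\subseteq B)=2^{-n}(k-1)^{-|N^\pm|}. \tag{9}$$

Since $|N^+|+|N^-|=n$, the average of these two probabilities is at least their geometric mean, which is $(2\sqrt{k-1})^{-n}$.

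For the first bound in (7), restrict the list in (a) to sets of rows from distinct blocks. For the second, take the indicated number of independent samples from (b). The events in (9) do not involve $q$. For a fixed independent transversal $B$, the probability that no sample realizes its event is at most $\exp(-1-n\ln k)$. There are at most $k^n$ transversals, so with probability greater than $1/2$ the samples serve all of them. This proves (c).

A solvable problem has a basic root, which gives necessity for the list in (a). If $m=n$ and a root is not regular, an active transversal has a dependency $\sum\lambda_av_a=0$, and this forces $\sum\lambda_aq_a=0$. Fixing one nonzero dependency for each dependent transversal gives finitely many exceptional hyperplanes. There are none for nondegenerate matrices.

(Sufficiency) This is the sufficiency part of [10, Theorem 1], stated above. □

In using the theorem there is no need to test (5). One solves the programs (3) and substitutes their solutions into (2). If some objectives are allowed to depend on $q$, an exponential saving over $k^n$ holds with no regularity assumption.

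**Corollary 1.** *Let $m\le n$ and $k\ge3$. Choose $z>1$ with $E=z^{k+1}-z^2\le1$, and put*

$$\alpha=\frac{\ln\bigl(4/(z(z-1))\bigr)}{\ln(k^2/E)}.$$

*A randomized procedure that solves $O(k^{\alpha n})$ programs (3) finds a root of any solvable problem (1) with probability at least $1/2$. For $z$ close to $1$ we have $\alpha<1$. For $k=3,4,5$, the choices $z=1.01,\,1.02,\,1.03$ give $k^\alpha<2.95,\ 3.76,\ 4.47$, respectively.*

**Proof.** Let $x$ be a basic root, $\sigma$ an active transversal, and $t$ the rank of $\sigma$. We run two searches.

The first explores a tree of sets $\tau$ to depth $\lfloor\alpha n\rfloor$, starting from the empty set. Discard $\tau$ if the equations $w_a=0$, $a\in\tau$, are inconsistent. If every block has a row that vanishes identically on their solution set, solve (3) with $p=\sum_{a\in\tau}v_a$. Otherwise take the first block with no such row, and branch by adding each of its $k$ rows to $\tau$.

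Along the branch that follows $\sigma$, each new row is independent of its predecessors. Indeed, a dependent row that vanishes at $x$ would vanish identically. So if $t\le\alpha n$, this branch reaches a program (3). All rows of $\tau$ vanish at its solutions, which are therefore roots.

Suppose now that $t>\alpha n$. Extend $t$ independent rows of $\sigma$ to an active basis $B$, which then meets at least $t$ blocks. Put $\beta=z/(2E)$. The second search chooses a subset $T$ of each block independently. Each nonempty $T$ has probability $\beta(z-1)^{|T|}$, and the empty set has the remaining probability $\frac12-\beta(z-1)\ge0$. For $b\ge1$, the probability that $T$ lies in a prescribed set of $b$ rows is

$$\tfrac12+\beta(z^b-z)\ge\tfrac12z^{b-1}.$$

Let $\tau$ be the union of the chosen sets, and let $P^\pm$ be the probability of the hypothesis of (8). We bound $P^+P^-$ block by block.

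- A block that misses $B$ has an active row, so it contributes at least $1/4$.
- A block with $b\ge1$ rows of $B$, all in the same set $N^\pm$, contributes at least $\beta(z-1)^bz^{b-1}/2=(z(z-1))^b/(4E)$.
- A block with $b$ rows of $B$ that meets both $N^+$ and $N^-$ contributes at least $\beta^2(z(z-1))^b\ge(z(z-1))^b/(4E)$.

Since $z(z-1)\le E\le1$,

$$P^+P^-\ge4^{-m}(z(z-1))^rE^{-t}\ge\left(\frac{z(z-1)}4\right)^nE^{-\alpha n}=k^{-2\alpha n}.$$

With a random sign, (6) thus exposes $x$ with probability at least $k^{-\alpha n}$, and $\lceil k^{\alpha n}\rceil$ samples suffice. Finally, $\alpha<1$ means $4E/(z(z-1))<k^2$. As $z\to1$, the left side tends to $4(k-1)<k^2$. □

We turn to lower bounds. They apply to arbitrary objectives, even if only one root is wanted and (5) is not required. Say that $p$ *succeeds* on $q$ if (3) is solvable and all its solutions are roots.

**Theorem 2.** *Let $m=n$ and $k\ge3$. In each of the following cases there are nondegenerate matrices and a finite nonempty set of vectors $q$, each making (1) solvable, such that no objective succeeds on more than a fraction $1/\Lambda$ of them.*

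*(a) $n\ge3$ and $\Lambda=(2k)^{\lfloor(n-1)/2\rfloor}$.*

*(b) $n=2d+1\ge7$, $k$ is sufficiently large in terms of $d$, and $\Lambda=\binom{2d}{d}k^d/(28(2d)^4)$.*

*(c) $0<\eta<1$, $k$ is sufficiently large in terms of $\eta$, $n$ is sufficiently large in terms of $k$ and $\eta$, and $\Lambda=((2-\eta)\sqrt k)^n$.*

*For these matrices, a list that serves every solvable $q$ has at least $\Lambda$ members. A random objective independent of $q$ succeeds on some solvable $q$ with probability at most $1/\Lambda$.*

In case (b), the bound (7) is thus exact to within a factor $O(n^4)$. For an independent transversal $\sigma$, let $C_\sigma$ be the open cone of strictly positive combinations of its rows. The proof rests on the following lemma.

**Lemma 1.** *Let $n=2d\ge6$. For all sufficiently large $k$ there are nondegenerate $n\times n$ matrices $M^1,\dots,M^k$ and a nonempty family $F$ of transversals such that no vector lies in $C_\sigma$ for more than a fraction $28n^4/\bigl(\binom ndk^d\bigr)$ of the $\sigma\in F$.*

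**Proof.** We construct many dependent transversals and then perturb them into thin cones. Throughout, $n$ is fixed, $k\to\infty$, and implied constants depend only on $n$. We twice use the following union bound. Suppose that events are each determined by some of a collection of independent variables, and that their probabilities sum to at most $\mu$. Then the probability that $\ell$ events with pairwise disjoint sets of variables occur is at most $\mu^\ell/\ell!$.

(The rows) Let

$$\gamma(u)=(1,u,\dots,u^{n-2},u^n)\in R^n.$$

If $t_1+\dots+t_n=0$, let $f_t$ be the coefficient vector of $\prod_j(u-t_j)$, with the vanishing coefficient of $u^{n-1}$ omitted. Thus $f_t^T\gamma(u)=\prod_j(u-t_j)$.

Any $n-1$ distinct points of the curve are independent. A set of $n$ distinct points is dependent exactly when its parameters sum to zero. In that case it spans $f_t^\perp$, and its dependency is a multiple of $\bigl(1/\prod_{l\ne j}(t_j-t_l)\bigr)_j$. The signs of these coefficients alternate when the parameters are put in increasing order. We call the two sign classes the *halves* of the set.

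Let $R=\lceil k^{d-1/4}\rceil$, $I=\{-R,\dots,R\}$ and $W=2R+1$. Give each row an independent uniform value $t_a\in I$, and put $v_a=\gamma(t_a)$. All values are distinct with probability $1-O(k^2/W)=1-o(1)$.

(The family) Put $h=\lfloor W/n^3\rfloor$. Let $F_0$ consist of the transversals whose values $t_1<\dots<t_n$, in increasing order, sum to zero and satisfy $t_{2l}-t_{2l-1}\le h$ for $l=1,\dots,d$. In such a transversal the odd-indexed half has negative sum and the even-indexed half has positive sum. Set

$$\mu=k^d\,d!\,h^{d-1}W^{-d}=\Theta(k^{1/4}).$$

To estimate $|F_0|$, we count lists of $d$ disjoint intervals $[b_l,b_l+u_l]$ with endpoints in $I$, with $1\le u_l\le h$, and with $2\sum b_l+\sum u_l=0$. There are $(\frac12-o(1))h^d$ vectors $u$ with even sum. Fix one, choose $b_1,\dots,b_{d-1}$ uniformly in $I$, and solve for $b_d$.

The sum $b_1+\dots+b_{d-1}$ is symmetric and unimodal on $(n-2)R+1$ integers. Its absolute value is therefore at most $R/2$ with probability at least $1/n$, and in that event $|b_d|\le R-h$. The probability that $b_l>R-h$ for some $l<d$, or that two of the $b_l$ differ by at most $h$, is at most

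$$(d-1)\frac hW+\binom d2\frac{2h+1}W\le\frac1{4n}.$$

Hence there are at least $h^dW^{d-1}/(3n)$ lists. Each set of endpoints comes from $d!$ lists and can be assigned to the blocks in $n!$ ways. Therefore

$$\mathbb E|F_0|\ge\frac{k^n}{W^n}\,\frac{n!}{d!}\,\frac{h^dW^{d-1}}{3n}=(1-o(1))\,\frac{\mu}{3n^4}\binom ndk^d.$$

In particular, $\mathbb E|F_0|=\Theta(k^n/W)$.

Two distinct transversals both have zero sum with probability at most $W^{-2}$. So the expected number of pairs in $F_0$ that share exactly $j<n$ rows is $O(k^{2n-j}W^{-2})$. Disjoint transversals have independent values, and Chebyshev's inequality gives $|F_0|=(1+o(1))\mathbb E|F_0|$ with probability $1-o(1)$.

Obtain $F$ by deleting every member of $F_0$ that shares more than $d$ rows with another. The expected number deleted is $O(k^{-3/4}\mathbb E|F_0|)$. Thus, with probability $1-o(1)$,

$$|F|\ge\frac{\mu}{4n^4}\binom ndk^d. \tag{10}$$

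Now fix a set $\tau$ of $d$ rows from distinct blocks, and condition on their values. A given completion of $\tau$ lies in $F_0$ and has $\tau$ as a half with probability at most $d!\,h^{d-1}W^{-d}$. Indeed, the sign of the sum over $\tau$ determines which half it is, the pairing can be chosen in $d!$ ways, and $d-1$ gaps determine the last. These probabilities sum to at most $\mu$.

Members of $F$ that share a half are otherwise disjoint. So $\tau$ is a half of $\lceil3\mu\rceil$ or more members with probability $\exp(-\Omega(\mu))$. There are $O(k^d)$ sets $\tau$. Hence, with probability $1-o(1)$,

$$\text{no set is a half of more than }3\mu\text{ members of }F. \tag{11}$$

(Intersections of spans) A *sunflower* with *core* $\kappa$ is a family of sets whose pairwise intersections all equal $\kappa$. Put $\ell=3n^3$. We show that, with probability $1-o(1)$, every sunflower $\sigma_1,\dots,\sigma_\ell$ of zero-sum transversals with $|\kappa|\le d$ satisfies

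$$\bigcap_{i=1}^\ell\operatorname{span}\sigma_i=\operatorname{span}\kappa. \tag{12}$$

Fix $\kappa$ and condition on its values, which we may assume distinct. The hyperplanes $f_t^\perp$, for zero-sum $t\in I^n$, have at most $W^{n^2}$ distinct intersections. From each intersection not contained in $\operatorname{span}\kappa$, select a rational vector $p\notin\operatorname{span}\kappa$. Any failure of (12) is witnessed by a selected vector.

For such a $p$, consider $\phi(t)=f_t^Tp$ on the affine space of zero-sum $t$ with the prescribed values on $\kappa$. This polynomial has degree at most $n$. To see that it is nonzero, note that the products $\prod_{j\notin\kappa}(u-t_j)$ fill an open subset of the monic polynomials of degree $n-|\kappa|$ with a prescribed second coefficient. So the vectors $f_t$ span a space of dimension $n-|\kappa|$. This space must be $(\operatorname{span}\kappa)^\perp$, to which $p$ is not orthogonal.

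A nonzero polynomial of degree at most $n$ vanishes on at most a fraction $n/W$ of a grid of side $W$. Hence a given completion of $\kappa$ has zero sum and satisfies $\phi=0$ with probability at most $nW^{-2}$. If $\kappa\ne\emptyset$, these probabilities sum to $O(k^{n-1}W^{-2})=O(k^{-1/2})$.

Let $\kappa=\emptyset$, and regard $\phi$ as a polynomial in $n-1$ variables. Suppose first that it has a rational linear factor. Write this factor as $b^Tt-b_0$, with $b\ne0$ and $\sum_{j=1}^n b_j=0$. Since $\phi$ is symmetric in $t_1,\dots,t_n$, every rearrangement of $b$ gives a factor. Two rearrangements give proportional factors only if they agree up to sign. Unless $n-1$ entries of $b$ are equal, there are at least $\binom n2$ rearrangements, and so at least $n(n-1)/4>n$ distinct factors, which is impossible.

The factor is therefore proportional to $t_j-u$ for some $j$ and $u$. By symmetry $\phi$ is a constant multiple of $\prod_j(u-t_j)$. Two disjoint transversals cannot both annihilate this product when all values are distinct, so this $p$ is not a witness.

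Suppose next that $\phi$ has no rational linear factor. We use Pila's theorem [13, Theorem A]: an absolutely irreducible affine variety of dimension $D$ and degree $\delta$ has $O(R^{D-1+1/\delta+\varepsilon})$ integer points with coordinates bounded by $R$. The constant depends only on $\delta$, $\varepsilon$ and the ambient dimension. Each nonlinear absolutely irreducible factor of $\phi$ thus has $O(W^{n-7/3})$ zeros in $I^{n-1}$. The integer zeros of an irrational linear factor lie in an affine subspace of codimension at least two, and number $O(W^{n-3})$. The probabilities for all transversals therefore sum to $O(k^nW^{-7/3})=O(k^{-5/12})$.

In both remaining cases the sum is at most $k^{-1/3}$. A selected $p$ is then a witness with probability at most $k^{-\ell/3}=k^{-n^3}$. There are $O(k^dW^{n^2})=o(k^{n^3})$ choices of $\kappa$ and $p$. This proves (12).

(Perturbation) Fix distinct values for which (10), (11) and (12) hold. Nondegenerate matrices are dense, so choose nondegenerate systems of rows $v_a^\nu\to v_a$. We claim that for some $\nu$ no vector lies in more than $7\mu$ of the cones $C_\sigma^\nu$, $\sigma\in F$. By (10), this proves the lemma.

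Otherwise, after passing to a subsequence, there are a fixed $X\subseteq F$ with $|X|>7\mu$ and vectors $p^\nu$ that lie in $C_\sigma^\nu$ for all $\sigma\in X$. Spans will continue to refer to the unperturbed rows. Let $\kappa$ be a set of at most $d$ rows contained in a member of $X$. We show that there is a vector $p_\kappa\notin\operatorname{span}\kappa$ such that

$$p_\kappa\in\operatorname{span}\sigma\quad\text{whenever }\kappa\subseteq\sigma\in X\text{ and }\kappa\text{ contains neither half of }\sigma. \tag{13}$$

Let $\pi^\nu$ be the orthogonal projection whose kernel is spanned by the $v_a^\nu$, $a\in\kappa$. Since $\kappa$ is independent, these projections converge. Also $\pi^\nu p^\nu\ne0$, because $p^\nu$ has positive coordinates in a basis properly containing $\kappa$. Let $p_\kappa$ be a subsequential limit of $\pi^\nu p^\nu/\|\pi^\nu p^\nu\|$. It is a unit vector orthogonal to $\operatorname{span}\kappa$. For $\sigma$ as in (13), write

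$$\frac{\pi^\nu p^\nu}{\|\pi^\nu p^\nu\|}=\sum_{a\in\sigma\setminus\kappa}y_a^\nu\,\pi^\nu v_a^\nu,\qquad y^\nu>0.$$

If $y^\nu$ were unbounded, normalizing and taking a limit would give a nonzero dependency of $\sigma$ that is nonnegative outside $\kappa$. Then $\kappa$ would contain a half of $\sigma$. So $y^\nu$ is bounded, and (13) follows on taking a limit.

Choose a maximal subfamily $X'\subseteq X$ in which no two members share a half. By the Erdős–Rado lemma [6], a family of more than $K=n!\,\ell^n$ sets of size $n$ contains a sunflower with $\ell+1$ members. Such a sunflower in $X'$ would have a core of size at most $d$, containing a half of at most one member. The other $\ell$ members would contradict (12) and (13). Thus $|X'|\le K$, and every member of $X$ has a half among the at most $2K$ halves of members of $X'$.

Call a set *heavy* if it is a half of at least $\ell$ members of $X$. Those members form a sunflower with that set as core. Let $\tau\ne\tau'$ be heavy, and put $\kappa=\tau\cap\tau'$. Since $|\kappa|<d$, (12) and (13) give

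$$p_\kappa\in(\operatorname{span}\tau\cap\operatorname{span}\tau')\setminus\operatorname{span}\kappa.$$

So $\tau\cup\tau'$ is dependent. It must then consist of $n$ rows whose values sum to zero, and the sums over $\tau$ and $\tau'$ are opposite. Halves have nonzero sums, so there are at most two heavy sets. By (11),

$$|X|\le2\cdot3\mu+2K\ell\le7\mu$$

for large $k$, a contradiction. □

**Proof of Theorem 2.** Say that a nondegenerate square system has *spread* $\Lambda$ if it has a nonempty family $F$ of transversals such that no vector lies in more than $|F|/\Lambda$ of their cones. Spreads multiply under direct sums. The system of order one with all rows equal to $1$ has spread $1$. We first obtain a system of order $n-1$ with the required spread.

For (a), take $2k$ pairwise nonparallel vectors around the origin in the plane, with consecutive angles less than $\pi$, and assign them alternately to two blocks. Consecutive vectors span $2k$ disjoint open cones, so this system has spread $2k$. Take the direct sum of $\lfloor(n-1)/2\rfloor$ copies, and add a system of order one if necessary.

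For (b), use Lemma 1.

For (c), fix $d\ge3$ such that $\binom{2d}d/(28(2d)^4)\ge(2-\eta/2)^{2d}$. Take $\lfloor(n-1)/(2d)\rfloor$ copies of the system of Lemma 1, and fill up with systems of order one. The spread is at least $((2-\eta/2)\sqrt k)^{n-2d}$, which exceeds $((2-\eta)\sqrt k)^n$ for large $n$.

Now, for each $\sigma\in F$, put $q_a=0$ for $a\in\sigma$ and $q_a=1$ otherwise. Then $x=0$ is a root whose active set is exactly $\sigma$. By nondegeneracy these problems have finitely many roots. Choose $u\in R^{n-1}$ such that $|u^Tx|>2$ for all their nonzero roots $x$. Add a variable $y$ and the equation

$$\min\{y,\ 1+u^Tx-y,\ 2-u^Tx-y,\ 1+y,\ \dots,\ 1+y\}=0,$$

in which $1+y$ occurs $k-3$ times. The enlarged matrices are nondegenerate and do not depend on $\sigma$. Feasibility forces $-1\le u^Tx\le2$, so the only roots are $(x,y)=(0,0)$ and $(0,1)$. Each has exactly $n$ active rows.

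If $p=(p',p_n)$ succeeds on this problem, the convex solution set of (3) is one of these two points. Then $p$ is a strictly positive combination of the rows active there. In either case,

$$p'+\min\{p_n,0\}\,u\in C_\sigma.$$

For a fixed $p$, this holds for at most $|F|/\Lambda$ transversals $\sigma$. The last two assertions of the theorem follow by counting and averaging. □

We illustrate Theorem 1 with the matrices of Eaves [5] that were treated in [10].

**Example 1.** Let

$$M^1=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix},\qquad M^2=\begin{pmatrix}2&-1\\-2&-1\end{pmatrix},\qquad g=\begin{pmatrix}1/2\\0\end{pmatrix}.$$

These matrices are nondegenerate. The four cones $C_\sigma$ meet the line $p_2=-1$ in the intervals $(-2,-1)$, $(-1,1)$, $(1,2)$ and $(-2,2)$ of values of $p_1$. Therefore the three objectives

$$(-\tfrac32,-1),\qquad(-\tfrac12,-1),\qquad(\tfrac32,-1),$$

each of the form $g+v_a$, together expose every root for every $q$. For $q^1=(2,2)$ and $q^2=(-1,-1)$, the first exposes the root $(0,-1)$.

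The next example shows that the probability in Theorem 1(b) is exact when $k=2$.

**Example 2.** Let $M^1$ be the identity matrix of order $n$, and let $M^2=-M^1$, $q^1=0$ and $q^2=\mathbf 1$. The roots are the $2^n$ vertices of the unit cube, and all are regular. An objective exposes at most one of them. So under any distribution some root is exposed with probability at most $2^{-n}$.

For nondegenerate square matrices and $k\ge3$, Theorems 1 and 2 place the rate of growth of the shortest list, in the worst case, between $\sqrt{2k}$ and $2\sqrt{k-1}$. They also show that it is $(2-o(1))\sqrt k$ as $k\to\infty$. We do not know whether it equals $2\sqrt{k-1}$ for each fixed $k\ge3$. Nor do we know whether the same rate can be reached for degenerate matrices without excluding any $q$.
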